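# The Sample Cost of Limited Arm Memory in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples an algorithm for an infinite-armed bandit can save by holding many arms in memory. If no arm is pulled more than $D$ times, the saving is trivially at most a factor of $D$. We show that when rewards take $d$ values, the largest possible factor over long runs is, up to logarithms, $D^{1/4}$ for $d=2$ and $D^{(d-1)/(d+1)}$ for $d\ge3$. We also determine how the factor falls as memory grows. The upper bounds come from an emulator that reproduces the behaviour of an arbitrary algorithm on every instance. It replaces a discarded arm, when needed, with an exact draw from that arm's posterior.

For $d\ge3$, the matching lower bounds hold for PAC identification of an arm relative to a reward quantile. For example, there is a family of instances with three reward values on which one PAC algorithm takes $\tilde O(\epsilon^{-3/2})$ pulls, while every PAC algorithm that holds $o(1/\epsilon)$ arms needs $\Omega(\epsilon^{-2})$.

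## 1 Introduction

An experimenter with an endless supply of candidates can usually keep only a few of them available for testing. Roy Chaudhuri and Kalyanakrishnan (2017) built this constraint into their algorithm $\mathcal P_2$, which looks for a near-optimal arm while holding at most $M$ arms. In their experiments, $\mathcal P_2$ needs fewer samples as $M$ grows.

This gain could be particular to $\mathcal P_2$. Arms are drawn i.i.d., so an algorithm that regrets discarding an arm can always look for another one like it. We ask how much memory is worth when this option is used as well as possible.

**Background.** An instance consists of a set of arms $\mathcal A$ and a distribution $P_{\mathcal A}$ over it. Pulls of arm $a$ give i.i.d. rewards in $[0,1]$ with mean $\mu_a$. The arm is *$[\epsilon,\rho]$-optimal* if $\Pr_{a'\sim P_{\mathcal A}}\{\mu_a\ge\mu_{a'}-\epsilon\}\ge1-\rho$.

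**Definition 1 (Q-P; Roy Chaudhuri and Kalyanakrishnan 2017)** *An algorithm solves* Q-P *with parameters $(\rho,\epsilon,\delta)$ if, on every instance, it stops almost surely and its answer is an $[\epsilon,\rho]$-optimal arm with probability at least $1-\delta$.*

Their algorithm $\mathcal P_1$ solves Q-P with $O(\rho^{-1}\epsilon^{-2}\log^2(1/\delta))$ pulls.

We let rewards take $d\ge2$ known values $v_1<\dots<v_d$. An arm is then a probability vector $\theta$, and $P_{\mathcal A}$ induces an unknown distribution $\nu$ of such vectors, called the *reservoir*. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on the reward values.

**Problem statement.** An algorithm may draw a fresh arm, pull an arm it holds, or discard an arm for good. Each arm is pulled once on being drawn, and repeated draws count as different arms. Remembering past rewards is free. The answer may be any function of the history, and may name any arm drawn. Corollary 3.5 treats the stricter convention that this arm must still be held.

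**Definition 2 (Resources)** *On a given reservoir, an algorithm's* sample complexity *is its expected number of pulls. Its* memory *is the expected value of the largest number of arms it holds at once. It has* depth *$D$ if it never pulls an arm more than $D$ times.*

Suppose a task can be solved with sample complexity $T$ and depth $D$. By what factor can its sample complexity rise if memory is limited to $M$? Pulling each arm $D$ times on arrival shows that the factor is at most $D$.

**Contributions.** Put
$$\alpha=4\ \text{ if } d=2,\qquad \alpha=\frac{d+1}{d-1}\ \text{ if } d\ge3 .$$
For $3\le M\le T$, we show that the worst-case factor is, up to powers of $\log T$,
$$G=\min\Big\{D^{1/\alpha},\ (T/M)^{1/(\alpha-1)}\Big\}.$$
This holds whenever $T\ge G^{\alpha+1}$ for $d\ge3$, and whenever $T\ge G^8$ for $d=2$.

| Reward values | Factor $G$ |
|---|---|
| 2 | $\min\{D^{1/4},\,(T/M)^{1/3}\}$ |
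| 3 | $\min\{D^{1/2},\,T/M\}$ |
| 4 | $\min\{D^{3/5},\,(T/M)^{3/2}\}$ |

The result has three parts.

1. We give an emulator that attains this factor for every algorithm and every reservoir, with no increase in mistake probability (Section 3). Two arms of memory suffice for the factor $D^{1/\alpha}$.
2. We construct tasks on which no algorithm, emulator or otherwise, does better (Section 4.1).
3. For $d\ge3$, we show that the hard task can be taken to be Q-P itself (Section 4.2).

## 2 Related Work

Bounds for Q-P were refined by Aziz *et al.* (2018), Ren, Liu, and Shroff (2019), and Gong and Sellke (2023). The fixed-confidence algorithm of Gong and Sellke examines one arm at a time, and is worst-case optimal up to a factor of $\log(1/\rho)$. Memory is therefore worth little on the hardest instances. Our question concerns all instances, including those on which an algorithm beats the worst case by a wide margin.

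For a finite stream of arms, Assadi and Wang (2020) attain the optimal worst-case sample complexity with one stored arm. They later proved memory lower bounds for instance-sensitive guarantees (Assadi and Wang 2022; 2024). Those bounds limit the number of passes over the stream. They do not apply to a reservoir, where every kind of arm keeps reappearing.

Two works are closer to ours. Lee and Valiant (2021) reduce fully adaptive algorithms to one-coin algorithms for the task of distinguishing two given populations of coins. Like them, we analyse one arm by treating the others as external randomness. Section 4 shows that no such reduction holds, at constant cost, for general tasks.

Adar and Fischer (2024) separate memory sizes in a model where each draw is a long string whose bits can be queried. They also use speculative queries to remove the need for memory from a particular tester. An arm, unlike a string, gives only exchangeable rewards, and this restriction produces our exponents. We know of no earlier general emulation for reservoirs that improves on the factor $D$, and of no earlier polynomial memory separation for Q-P.

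Among our tools, the exact acceptance test is a Bernoulli factory in the spirit of Keane and O'Brien (1994). Inequality (1) below is a form of Hellinger subadditivity for adaptive processes (Jayram 2009). The hard instances encode pointer chasing (see Nisan and Wigderson 1993), and are solved by successive elimination (Even-Dar, Mannor, and Mansour 2002).

## 3 An Emulator for Arbitrary Algorithms

Write $p=d-1$. The *type* of a reward string is its empirical distribution, and $\hat x_s$ is the type of an arm's first $s$ rewards. We use $\Pr_\theta,\mathbb E_\theta$ for a fixed arm $\theta$, and $\Pr,\mathbb E$ for a fresh arm from $\nu$.

Let $\theta^g$ be the probability that arm $\theta$ produces the string $g$. If $g$ has length $t$ and type $x$, then $\theta^g=x^ge^{-t\,\mathrm{KL}(x\|\theta)}$. The Hellinger distance $h(x,y)=\|\sqrt x-\sqrt y\|_2$ satisfies $h(x,y)^2\le\min\{2,\mathrm{KL}(x\|y)\}$.

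A *state* is a pair $u=(t,x)$, where $t\ge2$ is a power of two and $x$ is a type of length $t$. Define
$$P(u)=\Pr\{\hat x_t=x\},\qquad w(u)=\Pr\nolimits_x\{\hat x_t=x\},\qquad \Phi(u)=\int\min\{t,h(x,\theta)^{-2}\}\,d\nu(\theta).$$
States with $P(u)=0$ never occur, and we ignore them.

**Lemma 3.1** *There are constants $C_0,C_1\ge1$ such that the following hold, with $\lambda_t=C_1\ln(2t)$.*

*(a) Given $\hat x_{2t}=y$, the first $t$ rewards spell $g$ with probability at most $C_0y^g$.*

*(b) Say that the rewards* track *$\theta$ if $h(\hat x_s,\theta)^2\le\lambda_t/s$ for all $s\le t$. Under $\Pr_\theta$, this fails with probability at most $1/(2C_0t^2)$.*

*(c) For every probability vector $y$ and every $R\ge1$, we have $\sum_{x:\,h(x,y)^2\le R/t}w(t,x)\lesssim R^{p/2}$. In particular, $\sum_xw(t,x)\lesssim t^{p/2}$.*

**Proof** (a) The conditional probability does not depend on the arm, so we compute it for the arm $y$. Let $n_j=2ty_j$, and let $k_j$ be the counts in $g$. In terms of Poisson probabilities, it equals
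$$y^g\cdot\frac{\mathrm{Poi}(2t;2t)}{\mathrm{Poi}(t;t)}\prod_j\frac{\mathrm{Poi}(n_j-k_j;\,n_j/2)}{\mathrm{Poi}(n_j;\,n_j)} .$$
Each ratio is bounded by a constant, by Stirling's formula.

(b) The method of types (Cover and Thomas 2006) gives $\Pr_\theta\{\mathrm{KL}(\hat x_s\|\theta)>\lambda/s\}\le(s+1)^de^{-\lambda}$. Sum over $s\le t$ and take $C_1$ large.

(c) Let $n_j=tx_j$, and let $j^*$ index a largest count. Stirling's formula gives $w(t,x)\lesssim\prod_{j\ne j^*}(n_j+1)^{-1/2}$. Each $\sqrt{n_j}$ is confined to an interval of length $2\sqrt R$, over which $\sum(n_j+1)^{-1/2}\le1+4\sqrt R$. Sum over the $d$ choices of $j^*$. ∎

### 3.1 Algorithm TWIN

Suppose that an arm produced a string $g$ with state $u=(t,x)$ and was then discarded. A *twin* is a new arm whose law is the posterior, proportional to $\theta^g\,d\nu(\theta)$. Algorithm 1 finds one without knowing $\nu$.

Imagine that all $2t$ pulls of a trial are made. Conditionally on $\hat x_{2t}=y$, let $f(y)$ be the probability that the first $t$ rewards spell $g$, and let $q(y)$ be the probability that the arm is not screened out. Neither depends on the arm.

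> **Algorithm 1: TWIN**
>
> **Input:** a string $g$ with state $(t,x)$.
> **Output:** an arm.
>
> Repeat the following trial until an arm is accepted.
> 1. Draw a fresh arm. Switch screening on with probability $1-1/t$.
> 2. Pull the arm $2t$ times. If screening is on, discard it at the first $s\le t$ with $h(\hat x_s,x)>2\sqrt{\lambda_t/s}$.
> 3. If it survives, set $y=\hat x_{2t}$. Accept it with probability $f(y)/(2C_0\,x^g\,q(y))$, and otherwise discard it.

**Lemma 3.2** TWIN *is well defined and returns a twin. Its expected number of pulls $F(u)$ satisfies $F(u)\lesssim\lambda_t\,w(u)\,\Phi(u)/P(u)$.*

**Proof** By Lemma 3.1(a), $f(y)\le C_0x^ge^{-t\,h(x,y)^2}$. If $h(x,y)^2>\lambda_t/t$, the exponential is at most $1/t\le q(y)$. Otherwise, every string that tracks $y$ survives screening, and so $q(y)\ge1/2$ by Lemma 3.1(a,b). In both cases the probability in step 3 is at most 1.

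A trial accepts the arm $\theta$ with probability
$$\sum_y\Pr\nolimits_\theta\{\hat x_{2t}=y\}\,\frac{f(y)}{2C_0x^g}=\frac{\theta^g}{2C_0x^g}.$$
Hence the output is a twin, and a trial succeeds with probability $P(u)/(2C_0w(u))$.

Now put $r=h(x,\theta)$ and $s=\lfloor9\lambda_t/r^2\rfloor+1$. If $s\le t$, screening removes every string that tracks $\theta$ by time $s$. The trial then takes at most $s+2t(1/t+1/t^2)$ pulls in expectation. If $s>t$, it takes at most $2t$ pulls. Either way its expected cost is $\lesssim\lambda_t\min\{t,r^{-2}\}$. Integrate over $\theta$ and apply Wald's identity. ∎

Twins can be very expensive. The next lemma shows that a state whose twins are expensive is also expensive to reach, whatever sampling rule is used. Only pulls made while the rewards still resemble $x$ need to be counted.

**Lemma 3.3** *Let $u=(t,x)$ be a state, and let $\tau$ be a randomised stopping time for the rewards of a fresh arm. Let $\sigma$ be the minimum of $\tau$, $t/2$, and the first $s$ with $h(\hat x_s,x)^2>\lambda_t/s$. Then*
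$$\Pr\{\tau\ge t,\ \hat x_t=x\}\cdot F(u)\lesssim\lambda_t\,w(u)\,\mathbb E\sigma .$$

**Proof** We first show that if $r=h(x,\theta)$, and either $m=1$ or $mr^2\le1$, then
$$\mathbb E_x[\sigma\wedge m]\le16\,\mathbb E_\theta[\sigma\wedge m].\tag{1}$$
For $m=1$ the two expectations are equal. Otherwise, fix the external randomness and call them $X$ and $Y$. Put $A=1-r^2/2$, so that $A^m\ge1/2$ and $\xi_j=\sqrt{x_j\theta_j}/A$ is a probability vector. Summing over the strings $g$ at which $\sigma\wedge m$ stops,
$$\sum_g\big(\sqrt{x^g}-\sqrt{\theta^g}\big)^2=2\sum_g(1-A^{|g|})\xi^g\le r^2\sum_g|g|\,\xi^g\le2r^2\sum_g|g|\sqrt{x^g\theta^g}\le2r^2\sqrt{XY}.$$
By the triangle inequality, $(\sqrt X-\sqrt Y)^2\le\sum_g|g|(\sqrt{x^g}-\sqrt{\theta^g})^2\le2\sqrt{XY}$. Thus $X\le4\sqrt{XY}$, which proves (1).

Take $m=\max\{1,\lfloor\min(t/2,r^{-2})\rfloor\}$, which is at least $\frac14\min\{t,r^{-2}\}$. By (1), $m\Pr_x\{\sigma=t/2\}\le16\,\mathbb E_\theta\sigma$. Integrating over $\theta$ gives $\Phi(u)\Pr_x\{\sigma=t/2\}\le64\,\mathbb E\sigma$.

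By Lemma 3.1(b),
$$\Pr\nolimits_x\{\tau\ge t/2\}\le\Pr\nolimits_x\{\sigma=t/2\}+t^{-2}\Pr\{\tau\ge1\}.$$
Since $\Phi(u)\le t$ and $\Pr\{\tau\ge1\}\le\mathbb E\sigma$, we get $\Phi(u)\Pr_x\{\tau\ge t/2\}\le65\,\mathbb E\sigma$.

Finally, Lemma 3.1(a) gives $\Pr\{\tau\ge t,\hat x_t=x\}\le C_0P(u)\Pr_x\{\tau\ge t/2\}$. Multiply by the bound in Lemma 3.2. ∎

### 3.2 Algorithm $\mathcal E$

The emulator $\mathcal E$ runs a given algorithm $\mathcal L$ on *virtual* arms. It keeps a *record* of rewards for each virtual arm, and passes these rewards to $\mathcal L$ as they are requested. It discards a real arm when twins appear to be cheap, and otherwise keeps pulling it in advance.

Fix $G\ge2$. Let $H$ be the least power of two that is at least $G^4$ if $d=2$, or at least $G^{2/p}$ if $d\ge3$. Let $\lambda=\lambda_H$ and $B=C_2\lambda^{2+p/2}G$, where $C_2$ is a large constant.

A state $(t,x)$ with $t<H$ is labelled when its label is first needed. To label it, run TWIN on a string with that state for at most $Bt$ pulls, and discard the result. The state is *common* if the search finished, and *rare* otherwise.

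> **Algorithm 2: $\mathcal E$**
>
> **Input:** $\mathcal L$, $G$, and a mode, either READ (with a depth $D$) or KEEP.
> **Output:** the answer of $\mathcal L$. If it is a virtual arm, name the last real arm that served it.
>
> Whenever $\mathcal L$ requests a reward beyond the end of a record, pull the real arm kept for that record, if there is one. Otherwise:
> 1. If the record is empty, draw an arm and pull it twice. If not, call TWIN on the record, and pull the twin until the record has doubled.
> 2. While the record is shorter than $H$ and its state is rare, double it again. Such a doubling is *speculative*.
> 3. If the record is shorter than $H$, discard the arm.
> 4. Otherwise the record is *deep*. In READ mode, extend it to length $D$ and discard the arm. In KEEP mode, keep the arm.

**Theorem 3.4** *Let $\mathcal L$ have sample complexity $T$ on a reservoir $\nu$. The history seen by $\mathcal L$, together with the reward distribution of the arm returned, has the same joint law under $\mathcal E$ as in a direct run. In each case below, the sample complexity of $\mathcal E$ is*
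$$O\big(G\,(\log G)^{(d+3)/2}\,T\big),$$
*with $T+G^8$ in place of $T$ if $d=2$.*

*(a) In READ mode, if $\mathcal L$ has depth $D\le G^\alpha$. Here $\mathcal E$ never holds more than two arms.*

*(b) In KEEP mode, for any depth. Here $\mathcal E$ has memory $2+O(T/G^{\alpha-1})$.*

**Proof** Apart from kept arms, $\mathcal E$ holds only the arm being extended and one arm inside TWIN. Labels are computed from separate arms, so we may regard them as independent variables drawn in advance.

*The law.* Condition on the labels, the random seed of $\mathcal L$, and the current records. We do not condition on rewards seen inside TWIN, which are never used again. By induction, the real arms that last served the virtual arms are independent, and each has the posterior law given its record. Replacement by a twin preserves this property by Lemma 3.2, and a pull preserves it by Bayes' rule.

The records are therefore distributed as prefixes of the infinite reward sequences, or *tapes*, of independent fresh arms. These tapes are independent of the labels. The run of $\mathcal L$ depends only on its seed and the tapes, which proves the first claim.

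*Labels.* For a state $u=(t,x)$, we have
$$\Pr\{u\text{ rare}\}\le\frac{F(u)}{Bt},\qquad \Pr\{u\text{ common}\}\,F(u)\le(B+2)t.\tag{2}$$
The first bound is Markov's inequality. For the second, let a trial have mean cost $\bar c$ and success probability $\beta$, so that $F(u)=\bar c/\beta$. Let $J$ be the number of trials begun. A trial takes at most $2t$ pulls, so Wald's identity gives $\bar c\,\mathbb EJ\le(B+2)t$. Also $\Pr\{u\text{ common}\}\le\beta\,\mathbb EJ$.

*Step 1.* The rewards added to a record in step 1 number at most twice the pulls of that virtual arm by $\mathcal L$. Their expected total is at most $2T$.

Let $N'(u)$ be the expected number of virtual arms that $\mathcal L$ pulls beyond state $u$. Then $\sum_utN'(u)\le2T$. Step 1 calls TWIN at $u$ only for such an arm, and only if $u$ is common. These two conditions are independent. By (2), the calls cost at most $2(B+2)T$ pulls in expectation.

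*Step 2.* Let $N(u)$ be the expected number of records that reach $u$. Let $Z(u)$ be the expected number of pulls in speculative doublings from $u$. Whether a record reaches $u$ is independent of the label of $u$, so (2) gives
$$Z(u)=tN(u)\Pr\{u\text{ rare}\}\le N(u)F(u)/B.$$
Put $\kappa=\max_uZ(u)/w(u)$, which is finite.

Given the seed, the labels and the other tapes, the length of record $i$, capped at $H$, is a stopping time for tape $i$. Let $\sigma_i$ be the corresponding time in Lemma 3.3. A speculative doubling from $(s,x')$ contributes to $\sigma_i$ only if $h(x',x)^2\le\lambda/s$. There are $O(\lambda)$ possible lengths $s$, so Lemma 3.1(c) gives
$$\sum_i\mathbb E\sigma_i\lesssim T+\kappa\lambda^{1+p/2}.$$
Summing Lemma 3.3 over $i$, we obtain
$$\kappa\lesssim\frac\lambda B\big(T+\kappa\lambda^{1+p/2}\big).$$
For large $C_2$, the term in $\kappa$ on the right is absorbed by the left side, leaving $\kappa\lesssim T/G$.

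Let $V$ be the expected total length of the records, each capped at $H$. By Lemma 3.1(c),
$$V\le2T+\kappa\sum_uw(u)\lesssim T\big(1+H^{p/2}/G\big).$$
Thus $V\lesssim GT$ if $d=2$, and $V\lesssim T$ if $d\ge3$.

*Labelling cost.* Only states reached by a record are labelled, so labelling costs at most $2BV$. This suffices for $d\ge3$. For $d=2$ there are $t+1$ states of length $t$, so the cost is also $O(BH^2)=O(BG^8)$.

*Step 4.* The expected number of deep records is at most $V/H\lesssim T/G^{\alpha-1}$. In KEEP mode this bounds the memory, and kept arms add at most $T$ pulls. In READ mode, deep records cost $O(DT/G^{\alpha-1})=O(GT)$ pulls. ∎

In particular, if $\mathcal L$ solves Q-P on $d$-valued instances, then so does $\mathcal E$, with the same $\rho$, $\epsilon$ and $\delta$.

**Corollary 3.5** *With $O(G^{8d})$ further arms of memory, a number independent of $T$, Theorem 3.4 holds with the returned arm still in memory.*

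**Proof** In KEEP mode put $D'=H$. In READ mode let $D'$ be the least power of two that is at least $\max\{D,H\}$, and extend deep records to length $D'$. In both modes $D'=O(G^4)$.

Let $k=D'^{\,d}$. Whenever a record is among the first $k$ to reach some state of length at most $D'$, keep its real arm and use that arm in place of twins. This keeps $O(kD'^{\,p})=O(G^{8d})$ arms and does not change the law of the records.

If the returned virtual arm has no kept arm, call TWIN on its record and return the twin. In that case more than $k$ records have reached its state. Records capped at $D'$ have expected total length at most $D'T$. By Markov's inequality and Lemmas 3.3 and 3.1(c), the expected cost of this call is at most
$$\sum_uN(u)F(u)/k\lesssim\lambda_{D'}D'^{\,1+p/2}\,T/k\lesssim T\log G.\qquad∎$$

## 4 Matching Lower Bounds

In this section $G$ is sufficiently large, $T\ge G^{\alpha+1}$, and $\tilde O$ hides powers of $\log T$. After changing $G$ and $T$ by constant factors, we may assume that $G$ is an even integer and that
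$$D=\lceil G^\alpha\rceil,\qquad T=nGD$$
for an integer $n\ge1$. Put $K=G^2$ and $b=\lceil\log_2K\rceil$. Note that $nK\asymp T/G^{\alpha-1}$.

### 4.1 A Hard Task for Every $d$

We hide a cyclic permutation $\pi$ of the *indices* $\{0,\dots,K-1\}$ in a reservoir $\nu_\pi$. Write $z_m=\pi^m(0)$. The task is to report $z=z_G$.

Fix a $p$-dimensional cube in the interior of the simplex. Place $Kb$ *sites* $\theta_{k,j}$ in it, one for each index $k$ and each $j\le b$, on a grid of spacing $\asymp(Kb)^{-1/p}$. Let $\mathbf e$ be the unit vector that moves probability from $v_1$ to $v_d$. Let $\Delta=c_0/(b\sqrt D)$, for a small constant $c_0$. Since $\alpha\ge4/p$, the spacing is at least $4\Delta$.

A fresh arm belongs to each site with probability $n/(bT)$, and is then *marked* with probability $1/n$. We call the arms at the sites $\theta_{k,j}$ the *arms of $k$*. Such an arm has vector $\theta_{k,j}+\Delta\mathbf e$ if it is marked and the $j$th bit of $\pi(k)$ is 1. Otherwise it has vector $\theta_{k,j}$.

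The sites have total mass $G/D\le1/8$. The remaining mass is a *background* that does not depend on $\pi$ and lies at constant distance from the cube.

**Theorem 4.1** *There is a constant $c>0$ such that the following hold.*

*(a) An algorithm with $\tilde O(T)$ pulls and depth $\tilde O(G^\alpha)$ reports $z$ with probability $1-O(T^{-2})$ on every $\nu_\pi$.*

*(b) Suppose an algorithm reports $z$ with probability at least $3/4$, and has memory at most $cT/G^{\alpha-1}$, on every $\nu_\pi$. Then its sample complexity is at least $cGT$ on some $\nu_\pi$.*

**Proof of (a)** Let $\ell=C\ln T$ for a large constant $C$, and let $s^*=\lceil5\ell/\Delta^2\rceil=\tilde O(D)$. Draw and hold $\lceil bT\ell\rceil$ arms. With probability $1-O(T^{-2})$:

- every site has $O(n\ell)$ arms, including a marked one;
- every arm $\theta$ satisfies $\|\hat x_s-\theta\|_2\le\sqrt{\ell/s}$ for all $s\le s^*$.

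We work on this event, and cut the algorithm off if it exceeds the cost derived below.

To *probe* a point $y$, scan each arm's first $s^*$ rewards, pulling the arm only when its stored rewards run out. Drop the arm from the probe as soon as $\|\hat x_s-y\|_2>\sqrt{\ell/s}$. Arms at $y$ survive. An arm at distance $r\ge\Delta$ is dropped within $4\ell/r^2+1$ rewards. Probing $\theta_{k,j}+\Delta\mathbf e$ therefore reveals the $j$th bit of $\pi(k)$, and $Gb$ successive probes reveal $z$.

Since rewards are reused, an arm's cost is determined by the nearest probed point. Background arms cost $\tilde O(T)$ in all. Arms at probed sites cost $\tilde O(GnD)=\tilde O(T)$.

Group the other sites by their distance $r$ to the nearest probed site, within factors of two. A group has $\tilde O(K\min\{1,Gr^p\})$ sites, so it costs
$$\tilde O\big(nK\min\{1,Gr^p\}\,r^{-2}\big).$$
If $p=1$, then $r\gtrsim1/(Kb)$, and this is $\tilde O(nG^5)$. If $p\ge2$, then $\min\{1,Gr^p\}\le G^{2/p}r^2$, and it is $\tilde O(nG^{2+2/p})$. Both are $\tilde O(nG^{1+\alpha})=\tilde O(T)$. ∎

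For part (b), the idea is that an algorithm with little memory must either read most of $\pi$ in advance, or wait for fresh arms at many steps of the chain. Set
$$\eta=1/200,\qquad S=\eta^2GT=\eta^2nKD,\qquad M_0=\eta nK/4 .$$

**Lemma 4.2** *Suppose an algorithm never makes more than $S$ pulls, never holds more than $M_0$ arms, and outputs a list of at most $\eta K$ indices. If $\pi$ is a uniformly random cyclic permutation, the list contains $z$ with probability at most $20\eta$. This holds even if the algorithm is told the site of each arm in the cube and the vector of each background arm.*

**Proof** For each site, generate two i.i.d. reward sequences, one from $\theta_{k,j}$ and one from $\theta_{k,j}+\Delta\mathbf e$, with their first $D$ terms maximally coupled. Successive pulls of the site's marked arms read successive terms of the sequence selected by $\pi$. By Pinsker's inequality, the probability that some pair of sequences of index $k$ disagrees within $D$ terms is $O(b\Delta\sqrt D)$. This is at most $\eta$ for small $c_0$.

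Index $k$ *opens* when one of its marked arms first reads a position where the two sequences disagree. Until then it is *closed*. We use two facts.

(i) Fix all randomness except $\pi$. The run then consults $\pi(k)$ only when $k$ opens. The consulted arrows $k\to\pi(k)$ divide the indices into directed paths, one ending at each closed index. Given the past, the cyclic order of these paths is uniform.

(ii) Fix $\pi$. Define the *$k$-run* by making the marked arms of $k$ always read the unshifted sequences. It agrees with the real run until $k$ opens. In the $k$-run, the marks on the arms of $k$ are independent of the algorithm's history and of the opening times of the other indices.

*Few indices open.* Suppose $k$ opens within the first $\eta nD$ pulls of its arms. Then either its sequences disagree within $D$ terms, or more than $D$ of those pulls in the $k$-run fall on marked arms. By (ii) and Markov's inequality, the total probability is at most $2\eta$.

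At most $S/(\eta nD)=\eta K$ indices receive more pulls than this. The expected number of open indices is therefore at most $3\eta K$. It reaches $K/4$ with probability at most $12\eta$.

*The chain is seldom completed.* Let $f$ be the least position such that $z_f$ is closed, and call $z_f$ the *frontier*. An *advance* occurs when the frontier opens. Halt the run when $f\ge G$, when $K/4$ indices are open, or when the algorithm stops. Let $J$ be the number of advances.

By (i), an advance selects one of at least $3K/4$ other paths uniformly. The end of that path becomes the frontier, and $f$ increases by the number of indices in it. The conditional mean of this increase is at most $4/3$. Hence
$$G\Pr\{f\ge G\}\le\tfrac43\,\mathbb EJ.\tag{3}$$

Call an index *crowded* if more than $\eta n$ of its arms are held. At most $K/4$ indices are crowded at any time. So the expected number of advances to an uncrowded index is at least $\frac23\mathbb EJ$.

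Every advance but the last leads to some $z_m$ with $m<G$, and is followed by a pull of a marked arm of $z_m$. That arm is obtained in one of two ways.

- *It is already held.* Fix $\pi$ and $m$, and consider the first moment in the $z_m$-run at which $z_0,\dots,z_{m-1}$ are all open. By (ii), the probability that $z_m$ is then uncrowded and yet has a marked arm in memory is at most $\eta n/n=\eta$. Summing over $m$, this accounts for at most $\eta G$ uncrowded advances in expectation.
- *It is drawn while $z_m$ is the frontier.* Given $\pi$ and the past, a draw yields a marked arm of the current frontier with probability $1/T$. This accounts for at most $S/T=\eta^2G$ advances in expectation.

Therefore $\frac23\mathbb EJ\le1+\eta G+\eta^2G\le3\eta G$. By (3), $\Pr\{f\ge G\}\le6\eta$.

*Otherwise $z$ cannot be guessed.* Suppose the algorithm stops with $f<G$ and fewer than $K/4$ open indices. Fix an index $y$. If $y$ lies on the frontier's path, which has at most $K/4$ indices, then $y\ne z$.

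If not, $y=z$ requires the path containing $y$ to start at one prescribed position of the chain. Expose the paths after the frontier one at a time. At most one exposure starts at that position. By (i), it is uniform over at least $3K/4-G\ge K/2$ paths. So $y=z$ with conditional probability at most $2/K$, and the list contains $z$ with probability at most $2\eta$.

The three probabilities add up to at most $20\eta$. ∎

**Proof of Theorem 4.1(b)** Suppose the sample complexity is at most $S/4$ and the memory is at most $M_0/4$ on every $\nu_\pi$. Abort the algorithm just before it exceeds $S$ pulls or $M_0$ arms. By Markov's inequality, it still reports $z$ with probability at least $1/4$. This exceeds $20\eta$, contradicting Lemma 4.2. ∎

### 4.2 A Lower Bound for Q-P

When $d\ge3$, arms with equal means can have different reward distributions. We use this to make $z$ the address of a slightly better arm.

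Fix a level set of the mean, with value $\mu_0$, that meets the interior of the simplex. Place the cube of sites where all means are below $\mu_0$ by a constant. The background has two parts, both in the interior and both with mean $\mu_0$:

- $G$ *classes* $\psi_0,\dots,\psi_{G-1}$, each of mass $1/D$. They lie on a grid of spacing $\asymp G^{-1/(p-1)}$ in a fixed $(p-1)$-dimensional cube. This spacing is at least $4\Delta$.
- One further vector, at constant distance from that cube, which carries the remaining mass.

Arms of a class are marked with probability $D/T$. In $\nu_\pi$ these marks have no effect. Define $\nu_\pi^+$ by shifting the marked arms of class $z\bmod G$ by $\Delta\mathbf e$. The shifted arms have mass $1/T$ and mean $\mu_0+\Delta'$, where $\Delta'\asymp\Delta$.

**Theorem 4.3** *Let $d\ge3$. There are constants $c,c_1>0$ such that the following hold for $\rho=1/4$, $\delta=1/10$ and $\epsilon=c_1/\sqrt{GT}$.*

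*(a) Some algorithm solves* Q-P *and has sample complexity $\tilde O(T)$ on every $\nu_\pi^+$. On these instances, with probability $1-O(1/T)$, it pulls no arm more than $\tilde O(G^\alpha)$ times.*

*(b) Suppose an algorithm solves* Q-P *on all $d$-valued instances, and has memory at most $cT/G^{\alpha-1}$ on every $\nu_\pi^+$. Then its sample complexity is at least $cGT$ on some $\nu_\pi^+$.*

**Proof** (a) Find $z$ as in Theorem 4.1(a). Then probe $\psi_{z\bmod G}+\Delta\mathbf e$, and take a survivor as the candidate.

On $\nu_\pi^+$, with probability $1-O(T^{-2})$, every class has $\tilde O(nG)$ held arms, including a marked one. The inverse squared distances from the probed point to the other classes sum to $O(G^2)$ if $p=2$, and to $O(G\log G)$ if $p\ge3$. Both sums are $\tilde O(D)$. The last probe therefore costs $\tilde O(nGD)=\tilde O(T)$, and the candidate has mean $\mu_0+\Delta'$.

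Next draw 20 fresh arms. Using $\tilde O(D)$ new pulls, estimate their means and the candidate's, so that all errors are below $\Delta'/4$ with probability $1-T^{-2}$. Return the candidate if its estimate exceeds each of the others by more than $\Delta'/2$. Run $\mathcal P_1$ with mistake probability $\delta/2$ if this test fails. Do the same if the search was cut off, saw an unexpected reward value, or produced no candidate.

On an arbitrary instance, a candidate that is not $[\epsilon,1/4]$-optimal has a larger mean than all 20 fresh arms with probability at most $(3/4)^{20}$. The mistake probability is thus at most $(3/4)^{20}+T^{-2}+\delta/2\le\delta$. On $\nu_\pi^+$, the algorithm $\mathcal P_1$ is called with probability $O(1/T)$, and takes $O(\epsilon^{-2})=O(GT)$ pulls. This adds only $O(G)$ to the sample complexity.

(b) Suppose the sample complexity is at most $S/4$ and the memory is at most $M_0/4$ on every $\nu_\pi^+$. Abort the algorithm as before, and let $W$ be the event that it finishes first. Then $W$ has probability at least $1/2$ on every $\nu_\pi^+$.

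We first bound the probability of $W$ on $\nu_\pi$. Give each arm a hidden fair coin. Form a reservoir $\nu'$ by shifting each background arm whose coin shows heads along $\mathbf e$, so that its mean becomes $\mu_0+2\epsilon$. These arms have mass above $1/4$, so on $\nu'$ an arm showing tails is a wrong answer.

On $\nu_\pi$ the coins have no effect, so the returned arm shows tails with conditional probability $1/2$. By the chain rule and Pinsker's inequality, the two joint laws of coins and history differ in total variation by $O(\epsilon\sqrt S)$. This is at most $\eta$ for small $c_1$. Hence $W$ has probability at most $2\delta+2\eta$ on $\nu_\pi$.

Now let $\pi$ be uniform. Couple the runs on $\nu_\pi$ and $\nu_\pi^+$ by letting the marked arms of class $z\bmod G$ read a pair of sequences, as in Lemma 4.2. The runs agree unless one of the following happens.

- The two sequences disagree within $D$ terms. This has probability at most $\eta$.
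- On $\nu_\pi$, more than $D$ of the first $\eta T$ pulls of that class fall on marked arms. Marks have no effect there, so Markov's inequality bounds this probability by $\eta$.
- On $\nu_\pi$, that class receives more than $\eta T$ pulls. At most $S/(\eta T)=\eta G$ classes do so, and they correspond to at most $\eta K$ values of $z$. By Lemma 4.2, this has probability at most $20\eta$.

Averaged over $\pi$, the probability of $W$ on $\nu_\pi^+$ is therefore at most $2\delta+24\eta=0.32$. This is a contradiction. ∎

Taking $d=3$ and $T\asymp G^3$ gives $\epsilon\asymp G^{-2}$, and the following statement.

**Corollary 4.4** *Let $\rho=1/4$ and $\delta=1/10$. For arbitrarily small $\epsilon$, there is a family of instances with rewards in $\{0,\frac12,1\}$ on which some algorithm for* Q-P *has sample complexity $\tilde O(\epsilon^{-3/2})$. Every algorithm for* Q-P *that holds at most $c/\epsilon$ arms needs $\Omega(\epsilon^{-2})$ pulls on some member of the family.*

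## 5 Conclusion

The gain from arm memory in an infinite-armed bandit can be polynomial, and its exponent is set by the number of reward values. A single emulator attains the optimal trade-off for all algorithms. With three or more reward values, quantile identification already attains the worst case. Since $(d-1)/(d+1)$ tends to 1, the trivial factor $D$ cannot be improved by any fixed power for general rewards in $[0,1]$.

Two questions remain open. First, our hard task for Bernoulli rewards is not Q-P. For Bernoulli Q-P, the setting of the experiments with $\mathcal P_2$, we prove only the upper bound, and the true gain may be much smaller. Second, the bounds are not matched for short runs: $T<G^{\alpha+1}$ when $d\ge3$, and $T<G^8$ when $d=2$.

## References

Adar, T., and Fischer, E. 2024. Refining the adaptivity notion in the huge object model. arXiv:2306.16129.

Assadi, S., and Wang, C. 2020. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proc. STOC 2020*.

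Assadi, S., and Wang, C. 2022. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. In *Proc. NeurIPS 2022*.

Assadi, S., and Wang, C. 2024. The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In *Proc. COLT 2024*.

Aziz, M.; Anderton, J.; Kaufmann, E.; and Aslam, J. 2018. Pure exploration in infinitely-armed bandit models with fixed-confidence. In *Proc. ALT 2018*.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. In *Proc. COLT 2002*, 255–270.

Gong, X.-Y., and Sellke, M. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proc. APPROX-RANDOM 2009*.

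Keane, M. S., and O'Brien, G. L. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4(2):213–219.

Lee, J. C. H., and Valiant, P. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proc. SODA 2021*.

Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1):211–219.

Ren, W.; Liu, J.; and Shroff, N. 2019. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. In *Proc. AISTATS 2019*.

Roy Chaudhuri, A., and Kalyanakrishnan, S. 2017. PAC identification of a bandit arm relative to a reward quantile. In *Proc. AAAI 2017*.
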